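# Exact error asymptotics for Lavrentiev prox-regularization of elliptic control problems with constant state bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the convergence results for Gugat's Lavrentiev prox-regularization can be improved. We consider distributed control of $-\Delta y+y=u$ with Neumann boundary condition, control cost $\kappa>0$ and constant state bounds, in dimensions two and three. Let $y_*$ be the optimal state, $\mu$ the multiplier, and $D=\langle\mu,-\Delta y_*\rangle$. For a fixed parameter $\lambda$, the iterates converge weakly to a feasible control whose squared $L^2$-error is $D\lambda/\kappa+o(\lambda)$. For parameters that tend to zero slowly, the iterates obey the same law along a set of indices of density one, provided that the domain is a box or $\mu$ does not charge the boundary. The non-prox regularization has squared error $o(\lambda)$, so it is asymptotically more accurate whenever $D>0$. This happens for one of Gugat's test problems with $\kappa=1/3$. There the non-prox controls are feasible and have error $O(\lambda^{2/3})$. The prox iteration, started at zero with $\lambda_k=\lambda_1k^{-\gamma}$, $\gamma\ge1$, and no prox term in the objective function, has the exact order $\lambda_k^{2/3-1/(6\gamma)}$.

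**Mathematical subject classification:** 49J20, 49M37.

**Key words:** optimal control, pointwise state constraints, Lavrentiev regularization, prox regularization, lower bounds, obstacle problem.

## 1 Introduction

The multipliers of pointwise state constraints are in general measures [3]. Lavrentiev regularization avoids this by imposing the bounds on $y+\lambda u$ instead of the state $y$, see [9]. For uniformly bounded controls, error estimates of order $\sqrt\lambda$ are given in [5, 7].

Gugat [6] proposed to impose the bounds on $y+\lambda_k(u-u_k)$, where $u_k$ is the previous iterate, and to add a prox term with weight $\epsilon_k$ to the objective function. Under a Slater condition and smallness conditions on the parameters, he proved that the controls converge and that the constraint violation is $o(\lambda_k)$. In the presence of control bounds, he estimated the error of the optimal values by $O(\lambda_k^\alpha)+o(\epsilon_k)$ for $\alpha<1$. In his computations the iteration is faster than the non-prox method. Since the perturbation of the constraint is of smaller order than before, one may hope that the same holds for the error of the controls.

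We show that this hope fails, and we compute the error. For the operator $-\Delta+1$ with constant state bounds and positive control cost, it is governed by a single number $D$, the curvature of the optimal state integrated against the multiplier. If $D>0$, the limit of the iteration for fixed $\lambda$ has an error of exact order $\sqrt\lambda$, whereas the non-prox error is always $o(\sqrt\lambda)$. The reason is that a fixed point of the iteration has a multiplier in $L^2$. Its state must therefore lie on the bound on a set of positive measure, where $\Delta y=0$. If the optimal state only touches the bound, the control is wrong by an amount of order one on this set. We know of no earlier lower bound for this iteration.

Several tools are taken from other work. The $H^1$-regularity of the optimal control was found, for Dirichlet conditions, by Casas, Mateos and Vexler [4]; we derive the version that we need. For the fixed points we adapt the regularity arguments for obstacle problems of Brézis and Stampacchia [2] and of Brézis and Kinderlehrer [1]. Lemma 3.6 is a variant of the basic estimate for proximal point methods [11].

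Section 2 states the problem and Section 3 analyses a single step of the algorithm. Section 4 contains the error asymptotics, which carry over to slowly decreasing parameters under a condition at the boundary. In Section 5 we find exact orders in an example. They show that, for $\epsilon_k=0$, the value estimate of [6] can be improved to $O(\lambda_k)$ but not to $o(\lambda_k)$.

## 2 The Elliptic Problem with constant state bounds

Let $N\in\{2,3\}$ and let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$. Let $y_d\in L^\infty(\Omega)$, $\kappa>0$ and real numbers $y_a<y_b$ be given. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1(\Omega)$, $L^\infty(\Omega)$. The space $V=H^1(\Omega)$ carries the inner product $a(v,w)=(\nabla v,\nabla w)+(v,w)$.

The control to state map $S$ is defined by $a(Su,\phi)=(u,\phi)$ for all $\phi\in V$. Thus $y=Su$ solves $-\Delta y+y=u$, $\partial_ny=0$. On $L^2(\Omega)$, the operator $S$ is compact, self-adjoint and injective, with $0\le S\le I$. It preserves order, and $S1=1$. It maps $L^2(\Omega)$ into $H^2_{loc}(\Omega)$, and compactly into $C(\bar\Omega)$ [10].

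With $\mathcal C=\{y\in L^2(\Omega):y_a\le y\le y_b\}$, we consider the problem

$$\mathbf P:\quad\text{minimize } K(u)=\tfrac12\|Su-y_d\|^2+\tfrac\kappa2\|u\|^2\quad\text{subject to } Su\in\mathcal C.\tag{1}$$

It has a unique solution $u_*$, with state $y_*$ and value $\omega_*$. Put

$$B=\kappa I+S^2,\qquad f=Sy_d,\qquad p=f-Bu_*=-K'(u_*).$$

Let $\mathcal N(y)$ be the normal cone of $\mathcal C$ in $L^2(\Omega)$. So $m\in\mathcal N(y)$ means that $y\in\mathcal C$, $m\le0$ where $y<y_b$, and $m\ge0$ where $y>y_a$. With $y_c=(y_a+y_b)/2$ and $y_r=(y_b-y_a)/2$, this implies

$$y_r|m|=m\,(y-y_c).\tag{2}$$

Positive constants $c$, $C$ do not depend on $\lambda$ or on the iteration index.

## 3 Lavrentiev Prox Regularization

For $\lambda>0$, $\epsilon\ge0$ and $v\in L^2(\Omega)$, the auxiliary problem of [6] is

$$\mathbf P_{\lambda,\epsilon,v}:\quad\text{minimize } K(u)+\tfrac\epsilon2\|u-v\|^2\quad\text{subject to } \tilde y:=Su+\lambda(u-v)\in\mathcal C.\tag{3}$$

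**Lavrentiev Prox-Regularization Algorithm.** Take $u_1\in V$ and nonincreasing sequences $\lambda_k>0$ and $\epsilon_k\in[0,\kappa]$. In step $k$, let $u_{k+1}$ be the solution and $\omega_k$ the optimal value of $\mathbf P_{\lambda_k,\epsilon_k,u_k}$.

The non-prox control $u^{NP}_\lambda$ is the solution of $\mathbf P_{\lambda,0,0}$.

### 3.1 Properties of $\lambda I+S$

Define

$$R_\lambda=S(\lambda I+S)^{-1},\qquad T_\lambda=\lambda(\lambda I+S)^{-1}=I-R_\lambda.$$

These operators and $B$ are functions of $S$. They commute and are self-adjoint both on $L^2(\Omega)$ and on $V$. We have $0\le T_\lambda\le I$, and $T_\lambda$ increases with $\lambda$. As the resolvent of the Neumann problem, $R_\lambda$ preserves order, and $R_\lambda1=1/(1+\lambda)$. For an operator $W\ge0$ we write $|w|_W^2=(Ww,w)$.

**Lemma 3.1.** *Let $w\in V$. Then $\|T_\lambda w\|=o(\sqrt\lambda)$ and $\|T_\lambda w\|_V\to0$ as $\lambda\to0$. For all $d\in L^2(\Omega)$,*

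$$(w,d)^2\le(\|w\|^2+\lambda\|w\|_V^2)\,|d|^2_{R_\lambda}.$$

**Proof.** In an orthonormal eigenbasis of $S$ with eigenvalues $s_j$, we have $\|w\|_V^2=\sum w_j^2/s_j$ and

$$\lambda^{-1}\|T_\lambda w\|^2=\sum\frac{\lambda s_j}{(\lambda+s_j)^2}\,\frac{w_j^2}{s_j}.$$

Both limits follow by dominated convergence. The last assertion is the Cauchy–Schwarz inequality with weights $1+\lambda/s_j$. □

### 3.2 Optimality conditions

The map $u\mapsto\tilde y$ is an affine homeomorphism of $L^2(\Omega)$. Hence (3) has a unique solution $u$, characterized by the existence of $m\in L^2(\Omega)$ with

$$Bu-f+\epsilon(u-v)+(\lambda I+S)m=0,\qquad m\in\mathcal N(\tilde y).\tag{4}$$

**Lemma 3.2.** *If $v\in V$, then $u,m,\tilde y\in V$ and $a(m,\tilde y)=(m,\tilde y)$.*

**Proof.** By (4), $(\kappa+\epsilon)u+\lambda m\in V$. Hence $w=\tilde y+\lambda^2m/(\kappa+\epsilon)\in V$. Since $m\in\mathcal N(\tilde y)$, the function $\tilde y$ is the truncation of $w$ to $[y_a,y_b]$, and $m$ is a multiple of $(w-y_b)_+-(y_a-w)_+$. Both lie in $V$, and $\nabla m\cdot\nabla\tilde y=0$ almost everywhere. Finally, $u=v+(\tilde y-Su)/\lambda\in V$. □

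### 3.3 Stationary controls

We call $u$ *stationary* for $\lambda$ if it solves $\mathbf P_{\lambda,\epsilon,u}$. By (4), this means, independently of $\epsilon$, that

$$Bu-f+(\lambda I+S)m=0,\qquad m\in\mathcal N(Su).\tag{5}$$

A stationary control is feasible for $\mathbf P$.

**Lemma 3.3.** *For each $\lambda>0$, system (5) has a solution $(u^\lambda,m^\lambda)$. With $y^\lambda=Su^\lambda$ we have*

$$u^\lambda=y^\lambda\quad\text{almost everywhere on }\{m^\lambda\ne0\},\tag{6}$$

$$\|u^\lambda\|_\infty+\|\lambda m^\lambda\|_\infty+\|m^\lambda\|_1+\|Sm^\lambda\|_V\le C.\tag{7}$$

**Proof.** Let $M=(\lambda I+S)^{-1}B$, and let $y$ minimize the coercive functional $\frac12a(My,y)-((\lambda I+S)^{-1}f,y)$ on $\mathcal C\cap V$. We have

$$M=\tfrac\kappa\lambda I+S(\lambda I+S)^{-1}\big(S-\tfrac\kappa\lambda I\big).$$

So for some $F\in L^2(\Omega)$, the optimality condition reads

$$(\nabla y,\nabla(\phi-y))\ge(F,\phi-y)\quad\text{for all }\phi\in\mathcal C\cap V.$$

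For $\rho>0$, let $y_\rho$ solve $y_\rho-\rho\Delta y_\rho=y$, $\partial_ny_\rho=0$. By the maximum principle $y_\rho\in\mathcal C$, and therefore

$$\rho\|\Delta y_\rho\|^2=(\nabla y_\rho,\nabla(y-y_\rho))\le(\nabla y,\nabla(y-y_\rho))\le\rho\|F\|\,\|\Delta y_\rho\|.$$

Letting $\rho\to0$ gives $y=Su$ with $u\in L^2(\Omega)$. Put $m=(\lambda I+S)^{-1}(f-Bu)$. The optimality condition becomes $(m,\phi-y)\le0$ for $\phi\in\mathcal C\cap V$, and by density for $\phi\in\mathcal C$. This is (5). The Laplacian of an $H^2_{loc}$-function vanishes almost everywhere on each level set, which gives (6).

Let $P=Sm$. By (5) and (6), on $\{m\ne0\}$ we have

$$|\lambda m+P|=|\kappa y+S(y-y_d)|\le C_0,$$

where $C_0$ depends only on the data. Hence $m\le0$ on $\{P>C_0\}$, so that

$$\|(P-C_0)_+\|_V^2\le a(P,(P-C_0)_+)=(m,(P-C_0)_+)\le0.$$

Together with the symmetric argument, this gives $|P|\le C_0$. Thus $|\lambda m|\le2C_0$, and (5) bounds $\|u\|_\infty$. By (2), $y_r\|m\|_1=(P,u-y_c)\le C$. Finally, $\|P\|_V^2=(m,P)\le C$. □

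**Lemma 3.4.** *We have $p\in V$ and $u_*\in V\cap L^\infty(\Omega)$. On $V\cap C(\bar\Omega)$, the functional $\langle\mu,\phi\rangle:=a(p,\phi)$ is given by a measure $\mu$ on $\bar\Omega$, and*

$$\langle\mu,\phi-y_*\rangle\le0\quad\text{for all }\phi\in\mathcal C\cap V.\tag{8}$$

*As $\lambda\to0$, we have $u^\lambda\to u_*$ in $L^2(\Omega)$, $Sm^\lambda\rightharpoonup p$ in $V$, and $m^\lambda\to\mu$ weakly\* in the space of measures.*

**Proof.** By (7), $\|\lambda m^\lambda\|^2\le C\lambda$. Moreover, every sequence $\lambda\to0$ has a subsequence along which $Sm^\lambda\rightharpoonup\bar p$ in $V$. Then (5) gives $u^\lambda\to\bar u=B^{-1}(f-\bar p)$ in $L^2(\Omega)$.

Passing to the limit in $a(Sm^\lambda,\phi-y^\lambda)\le0$ yields $a(\bar p,\phi-S\bar u)\le0$ for all $\phi\in\mathcal C\cap V$. For $\phi=Su$, this is the optimality condition of $\mathbf P$. Hence $\bar u=u_*$ and $\bar p=p$. The other assertions follow from (7) and $(m^\lambda,\phi)=a(Sm^\lambda,\phi)$. □

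So $\mu$ is the Lagrange multiplier of $\mathbf P$, and we can define

$$D=\langle\mu,u_*-y_*\rangle=\langle\mu,-\Delta y_*\rangle.\tag{9}$$

### 3.4 Estimates for a single step

Let $(u,m)$ satisfy (4), and put $e=u-u_*$, $\delta=u-v$ and $q=Sm-p$. Then

$$Be+\epsilon\delta=-q-\lambda m,\qquad\tilde y-y_*=Se+\lambda\delta.\tag{10}$$

Suppose that $\delta\in V$, which holds if $v\in V$ or if $v=u$ is stationary. Define

$$g=a(q,\tilde y-y_*)=(q,e)+\lambda a(q,\delta)=(m,\tilde y-y_*)+\langle\mu,y_*-\tilde y\rangle.\tag{11}$$

Both terms in the last sum are nonnegative, by (4) and (8). Expanding $K$ at $u_*$ gives

$$K(u)-\omega_*=\tfrac12|e|_B^2+\langle\mu,y_*-\tilde y\rangle+\lambda\langle\mu,\delta\rangle.\tag{12}$$

If $\epsilon\delta=0$, then (10) implies, with $\psi=B^{-1}p$,

$$\lambda m=T_\lambda(p-Be),\qquad(\lambda I+S)q=-SBe-\lambda p,\tag{13}$$

$$-(q,e)=(B^{-1}q,q)+\lambda a(B^{-1}q,q)+\lambda a(q,\psi).\tag{14}$$

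**Lemma 3.5.** *There is a function $\eta$, depending only on the data, with $\eta(\lambda)\to0$ as $\lambda\to0$, such that for all $v\in V$*

$$|e|_B^2+\epsilon(\delta,e)+\lambda a(Be,\delta)+g\le\lambda D+\eta(\lambda)\big(\lambda+\|Be+\epsilon\delta\|^2\big).\tag{15}$$

**Proof.** Let $w=Be+\epsilon\delta$ and $\zeta=u_*-y_*\in V$. Take the $a$-product of the two equations in (10). By Lemma 3.2 and $(m,\tilde y-y_*)\ge0$,

$$(w,e)+\lambda a(w,\delta)+g=-\lambda a(m,\tilde y-y_*)=\lambda(m,u_*-\tilde y)\le\lambda(m,\zeta).$$

Since $(\lambda I+S)m=p-w$, the right-hand side equals $\lambda a(R_\lambda p,\zeta)-(w,T_\lambda\zeta)$. By Lemma 3.1, $a(R_\lambda p,\zeta)\to D$ and $\|T_\lambda\zeta\|=o(\sqrt\lambda)$. Dropping the term $\lambda\epsilon\|\delta\|_V^2$ on the left gives (15). □

**Lemma 3.6.** *Let $u$ solve $\mathbf P_{\lambda,\epsilon,v}$, let $\ell>0$, and put $W=BT_\lambda+\epsilon R_\lambda$. Then*

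$$|u-u^\ell|_W^2+\kappa|u-u^\ell|^2_{R_\lambda}\le|v-u^\ell|_W^2+\kappa^{-1}(\ell-\lambda)^2\|m^\ell\|^2.\tag{16}$$

**Proof.** We omit the index $\lambda$ of $R$ and $T$. Put $d=u-u^\ell$ and $b=(\ell-\lambda)m^\ell$. Then

$$(\lambda I+S)(m-m^\ell)=b-Bd-\epsilon\delta,\qquad\tilde y-y^\ell=(\lambda I+S)(Rd+T\delta).$$

Monotonicity of $\mathcal N$ gives $(Bd+\epsilon\delta,Rd+T\delta)\le(b,Rd+T\delta)$. Twice the left-hand side is at least

$$2\kappa|d|_R^2+2(Wd,\delta)=2\kappa|d|_R^2+|d|_W^2-|d-\delta|_W^2+|\delta|_W^2.$$

Twice the right-hand side is at most $\kappa|d|_R^2+\kappa|\delta|_T^2+\kappa^{-1}\|b\|^2$. Since $W\ge\kappa T$, (16) follows. □

With $\ell=\lambda$ and $u=v$, the lemma shows that the stationary control is unique. Moreover, $W=B-(B-\epsilon I)R_\lambda$. So the operators $W_k$ that belong to the steps of the algorithm satisfy

$$\kappa T_{\lambda_k}\le W_k\le B,\qquad W_{k+1}\le W_k.$$

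## 4 Asymptotics of the error

### 4.1 The non-prox regularization

**Theorem 4.1.** *As $\lambda\to0$,*

$$\|u^{NP}_\lambda-u_*\|^2=o(\lambda),\qquad K(u^{NP}_\lambda)-\omega_*=\lambda\langle\mu,u_*\rangle+o(\lambda).$$

**Proof.** Here $\epsilon=0$ and $\delta=e+u_*$. For small $\lambda$, (15) gives $\|e\|^2+\lambda\|e\|_V^2\le C\lambda$. Hence both $e$ and $\hat e=e+T_\lambda u_*$ tend to zero weakly in $V$.

We have $\tilde y-y_*=(\lambda I+S)\hat e$, so (11) and (13) give $g=-(Be,\hat e)-\lambda\langle\mu,\hat e\rangle$. By Young's inequality,

$$|\hat e|_B^2+2g\le|T_\lambda u_*|_B^2+2\lambda|\langle\mu,\hat e\rangle|.\tag{17}$$

The right-hand side is $o(\lambda)$. The assertions follow from Lemma 3.1 and (12). □

### 4.2 The iteration with a fixed parameter

**Theorem 4.2.** *If $\lambda_k=\lambda$ for all $k$, then $u_k\rightharpoonup u^\lambda$ in $L^2(\Omega)$, and the states converge uniformly. The limit $u^\lambda$ is feasible for $\mathbf P$. We have $D\ge0$ and*

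$$\lim_{\lambda\to0}\frac{\kappa\|u^\lambda-u_*\|^2}{\lambda}=D,\qquad\lim_{\lambda\to0}\frac{K(u^\lambda)-\omega_*}{\lambda}=\frac D2.\tag{18}$$

**Proof.** By (16) with $\ell=\lambda$, the sequence $(u_k)_k$ is bounded and $|u_k-u^\lambda|_{R_\lambda}\to0$. Since $R_\lambda$ is injective, $u_k\rightharpoonup u^\lambda$. The compactness of $S$ gives the convergence of the states.

Now take $u=v=u^\lambda$ in Section 3.4. Then $g=(q,e)\ge0$, and $q\rightharpoonup0$ in $V$ by Lemma 3.4. So (14) gives

$$g+(B^{-1}q,q)\le-\lambda a(q,\psi)=o(\lambda).$$

By (10) and (7), $Se=-B^{-1}(Sq+\lambda Sm^\lambda)$ has norm $o(\sqrt\lambda)$. Therefore

$$\|\kappa(u^\lambda-u_*)+\lambda m^\lambda\|=\|q+S^2e\|=o(\sqrt\lambda).\tag{19}$$

By (10) and (6),

$$\frac{|e|_B^2+g}{\lambda}=-(m^\lambda,e)=(m^\lambda,u_*-y^\lambda)=a(Sm^\lambda,u_*-y^\lambda)\to D.$$

Since $|e|_B^2=\kappa\|e\|^2+\|Se\|^2$, the first limit in (18) follows. The second follows from (12). □

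### 4.3 An upper bound for the generated sequence

From now on we assume that

$$\lambda_k\to0,\qquad\epsilon_k\to0,\qquad\sup_k\lambda_k/\lambda_{k+1}<\infty.\tag{20}$$

We write $e_k=u_k-u_*$ and $\delta_k=u_{k+1}-u_k$. The quantities $m_k$, $\tilde y_k$, $q_k$ and $g_k$ belong to step $k$. By Lemma 3.2, all iterates lie in $V$.

**Theorem 4.3.** *Assume (20) and put $\xi_k=|e_{k+1}|_B^2/\lambda_k$. Then*

$$\limsup_{n\to\infty}\frac1n\left[\sum_{k=1}^n\Big(\xi_k+\frac{g_k}{\lambda_k}+\frac\kappa2\|\delta_k\|_V^2\Big)+\frac\kappa2\|e_{n+1}\|_V^2\right]\le D.\tag{21}$$

**Proof.** Let $Y_k=a(Be_k,e_k)$. For $k\ge2$ we have $\|e_{k+1}\|^2+\|\delta_k\|^2\le C\lambda_k(\xi_k+\xi_{k-1})$. Dividing (15) by $\lambda_k$ thus gives

$$\xi_k+\frac{g_k}{\lambda_k}+\frac\kappa2\|\delta_k\|_V^2+\frac{Y_{k+1}-Y_k}2\le D+o(1)(1+\xi_k+\xi_{k-1}).$$

We sum over $k$. The error terms add up to $o(n+\sum_{k\le n}\xi_k)$ and can be absorbed. □

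### 4.4 The matching lower bound

We call $(\lambda_k)_k$ *slow* if $k\lambda_k\to\infty$ and if, for every $L\ge1$, the inequality

$$\lambda_k-\lambda_{k+\lceil L/\lambda_k\rceil}\le\lambda_k^{3/2}/L\tag{22}$$

holds for all $k$ outside a set of density zero. Two families of slow sequences are the following.

- The sequence $\lambda_1k^{-\gamma}$ is slow for $0<\gamma<2/3$, since the left-hand side of (22) is $O(1/k)$.
- For every $\gamma\in(0,1)$, rounding $k^{-\gamma}$ down to a power of two gives a slow sequence. The left-hand side of (22) is then nonzero for only $O(n^\gamma\log n)$ indices $k\le n$.

The norm $|\cdot|_{R_\lambda}$ in (16) is weak. To use it, we need to know that the error of $u^\lambda$ does not oscillate on scales much finer than $\lambda$.

**Lemma 4.4.** *Assume that $\Omega$ is a box or that $|\mu|(\Gamma)=0$. For each $\eta>0$ there is $C_\eta$ such that, for all sufficiently small $\lambda$ and all $d\in L^2(\Omega)$,*

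$$|(u^\lambda-u_*,d)|\le\eta\sqrt\lambda\,\|d\|+C_\eta|d|_{R_\lambda}.\tag{23}$$

**Proof.** By (19), it suffices to prove this with $z=\lambda m^\lambda$ in place of $u^\lambda-u_*$. Write $y=y^\lambda$. Equation (5) reads

$$-\kappa\Delta y+z=F,\qquad F=-\kappa y-S(y-y_d)-Sm^\lambda.$$

By (7), $y$ and $F$ are bounded in $V$ and $z$ is bounded in $L^\infty(\Omega)$, uniformly in $\lambda$.

We first choose a smooth, compactly supported function $\phi$ with $0\le\phi\le1$, independent of $\lambda$, such that $\|(1-\phi)z\|\le\frac\eta2\sqrt\lambda$ for small $\lambda$.

- If $\Omega$ is a box, we extend $y$, $z$ and $F$ to $\mathbb R^N$ by repeated even reflection. This preserves the equation, and we take $\phi=1$ on $\Omega$.
- If $|\mu|(\Gamma)=0$, we use (2) and Lemma 3.4. They show that $|m^\lambda|$ converges weakly\* to the measure $y_r^{-1}(y_*-y_c)\mu$, which is dominated by $|\mu|$. Since $\|(1-\phi)z\|^2\le C\lambda\int(1-\phi)|m^\lambda|$, a suitable $\phi\in C_c^\infty(\Omega)$ exists.

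For small $h\in\mathbb R^N$, write $\partial w=w(\cdot+h)-w$. Since $z\in\mathcal N(y)$ and the bounds are constant, $\partial z\,\partial y\ge0$ pointwise. Almost everywhere on $\{\partial y=0\}$ we have $\Delta\partial y=0$. Hence

$$|\partial z|\le|\partial F|+\kappa\,\mathrm{sgn}(\partial y)\,\Delta\partial y.$$

Kato's inequality [8] states that $\mathrm{sgn}(w)\Delta w\le\Delta|w|$ in the sense of distributions whenever $w,\Delta w\in L^1_{loc}$. It gives

$$\int\phi|\partial z|\le\int\phi|\partial F|+\kappa\int|\partial y|\,\Delta\phi\le C|h|.$$

Here and below, $C$ may depend on $\phi$. As $z$ is bounded, we obtain $\|\partial(\phi z)\|^2_{L^2(\mathbb R^N)}\le C|h|$. The mollification $z_\rho$ of $\phi z$ at a small scale $\rho$ therefore satisfies

$$\|\phi z-z_\rho\|^2\le C\rho,\qquad\|z_\rho\|_V^2\le C/\rho.$$

Choose $\rho=\eta^2\lambda/(4C)$. Then $\|z-z_\rho\|\le\eta\sqrt\lambda$, and Lemma 3.1 gives $|(z_\rho,d)|\le C_\eta|d|_{R_\lambda}$. □

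**Theorem 4.5.** *Assume that $\Omega$ is a box or that $|\mu|(\Gamma)=0$. Let (20) hold and let $(\lambda_k)_k$ be slow. Then*

$$\lim_{n\to\infty}\frac1n\sum_{k=1}^n\left(\left|\frac{\kappa\|u_{k+1}-u_*\|^2}{\lambda_k}-D\right|+\left|\frac{\omega_k-\omega_*}{\lambda_k}-\frac D2\right|\right)=0.\tag{24}$$

*In particular, the two quotients converge to $D$ and $D/2$ along a set of indices of density one.*

**Proof.** Put $\chi_k=\kappa\|e_{k+1}\|^2/\lambda_k\le\xi_k$. Fix $\eta>0$ and $L\ge1$. In this proof, $C$ does not depend on $\eta$ or $L$.

Let $k$ be large, $\ell=\lambda_k$ and $d_j=u_j-u^\ell$. By (23),

$$\|e_j\|^2=\|u^\ell-u_*\|^2+2(u^\ell-u_*,d_j)+\|d_j\|^2\ge\|u^\ell-u_*\|^2-\eta^2\ell-2C_\eta|d_j|_{R_\ell}.$$

For $j\ge k$ we have $\lambda_j\le\ell$, so (18) yields

$$(D-\chi_j)_+\le2\kappa\eta^2+2\kappa C_\eta|d_{j+1}|_{R_\ell}/\ell.\tag{25}$$

Call a large index $k$ *good* if it satisfies (22) and $\|e_k\|^2\le\sqrt L\,\lambda_k$. By (20) and (21), the other indices have upper density at most $CL^{-1/2}$.

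For a good $k$, consider the block $k\le j<k+n_k$, where $n_k=\lceil L/\ell\rceil$. We sum (16) over this block, using $W_{j+1}\le W_j\le B$ and $R_{\lambda_j}\ge R_\ell$. By (18), $\|d_k\|^2\le C\sqrt L\,\ell$, and by (7), $\|m^\ell\|^2\le C/\ell$. Hence

$$\sum_j|d_{j+1}|^2_{R_\ell}\le C\sqrt L\,\ell+Cn_k\ell^2/L^2\le CL^{-1/2}n_k\ell^2.$$

By (25) and the Cauchy–Schwarz inequality, the mean of $(D-\chi_j)_+$ over the block is at most $2\kappa\eta^2+CC_\eta L^{-1/4}$.

Now run through the indices in increasing order. Whenever we meet a good index that is not yet covered, we start a block there. The blocks are disjoint and cover all good indices. A block that contains $n$ has length at most $\lceil L/\lambda_n\rceil=o(n)$. Since $(D-\chi_j)_+\le D$,

$$\limsup_{n\to\infty}\frac1n\sum_{j\le n}(D-\chi_j)_+\le2\kappa\eta^2+CC_\eta L^{-1/4}+CL^{-1/2}.$$

Letting $L\to\infty$ and then $\eta\to0$ shows that the left-hand side vanishes.

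We have $|\chi_k-D|=\chi_k-D+2(D-\chi_k)_+$. So (21) implies that the means of $|\chi_k-D|$ tend to zero. It then also implies that the means of $\xi_k-\chi_k$, $g_k/\lambda_k$ and $\|\delta_k\|_V^2$ tend to zero. Finally, by (12),

$$\left|\frac{\omega_k-\omega_*}{\lambda_k}-\frac{\xi_k}2\right|\le\frac{g_k}{\lambda_k}+\|p\|_V\|\delta_k\|_V+C\epsilon_k(\xi_k+\xi_{k-1}).$$

This proves (24). □

**Remark 4.6.** If $y_a\le0\le y_b$, then (8) with $\phi=0$ gives $\langle\mu,u_*\rangle\ge D$. In the setting of Theorem 4.5, the prox iteration therefore at least halves the first-order error of the optimal value. Nevertheless, if $D>0$, the ratio $\|u^{NP}_{\lambda_k}-u_*\|/\|u_{k+1}-u_*\|$ tends to zero along a set of density one.

## 5 Examples

**Example 1.** We take the data of [6, Example 5] and add a control cost:

$$\Omega=(0,\pi)^2,\quad y_d=1-\cos x_2,\quad y_a=-10,\quad y_b=1,\quad\kappa=1/3.$$

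Put $t=\pi-x_2$. The operator $S^2B^{-1}$ multiplies $\cos jt$ by $\beta_j=3/(3+(1+j^2)^2)$. In particular, $\beta_0=3/4$, $\beta_1=3/7$ and $\beta_2=3/28$. Define

$$\theta=\frac{\beta_0+\beta_1-1}{\beta_0+2\sum_{j\ge1}\beta_j}\in\Big(0,\frac5{51}\Big).$$

Let $\mu$ be $\pi\theta$ times the length measure on the edge $t=0$. Its cosine series is $\theta(1+2\sum_{j\ge1}\cos jt)$. The control $u_*=B^{-1}(f-S\mu)$ has the state

$$y_*=1-\beta_1(1-\cos t)+2\theta\sum_{j\ge1}\beta_j(1-\cos jt)\in C^2(\bar\Omega).$$

We have $\sum j^2\beta_j<\frac67+3\sum_{j\ge3}j^{-2}<\frac{72}{35}$. Hence

$$b:=-y_*''(0)=\beta_1-2\theta\sum j^2\beta_j>\tfrac37-\tfrac{48}{119}>0.$$

The inequality $0\le1-\cos jt\le j^2(1-\cos t)$ gives

$$b(1-\cos t)\le1-y_*\le6/7.\tag{26}$$

So $y_*$ is feasible and equals $y_b$ on the support of $\mu\ge0$. Thus $u_*$ is optimal, $\mu$ is the multiplier, and

$$D=\pi^2\theta b>0.$$

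Theorem 4.5 applies for slow parameters. The next result covers faster ones, and it holds for every large index.

**Theorem 5.1.** *In Example 1, the controls $u^{NP}_\lambda$ are feasible for $\mathbf P$, and $\|u^{NP}_\lambda-u_*\|=O(\lambda^{2/3})$. Let $u_1=0$, $\epsilon_k=0$ and $\lambda_k=\lambda_1k^{-\gamma}$.*

*(a) If $\gamma\ge1$, the iterates are bounded in $L^\infty(\Omega)$, and for all large $k$*

$$c\,\lambda_k^{\frac23-\frac1{6\gamma}}\le\|u_k-u_*\|\le C\,\lambda_k^{\frac23-\frac1{6\gamma}}.$$

*(b) If $1/2<\gamma\le1$, then $\|u_k-u_*\|\ge c\sqrt{\lambda_k}$ for all large $k$.*

**Proof.** Averaging over $x_1$ commutes with $S$, preserves $\mathcal C$ and does not increase the objective functions. By uniqueness, all functions below depend only on $t$. For such functions $w\in V$,

$$|\langle\mu,w\rangle|\le C\|w\|_\infty\le C\|w\|^{1/2}\|w\|_V^{1/2}.\tag{27}$$

The cosine coefficients of $p$ and $u_*$ are $O(j^{-2})$. Hence

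$$\|T_\lambda p\|+\|T_\lambda u_*\|\le C\lambda^{3/4}.\tag{28}$$

For the non-prox control, $\hat e$ is bounded in $V$. So (17) gives $\|\hat e\|^2\le C\lambda^{3/2}+C\lambda\|\hat e\|^{1/2}$, and the error is $O(\lambda^{2/3})$. The state $Su^{NP}_\lambda=R_\lambda\tilde y$ lies in $\mathcal C$ because $y_a\le0\le y_b$.

Now let $\gamma>1/2$, and put $r_k=\lambda_k^{2/3}k^{1/6}$ and $T_k=T_{\lambda_k}$.

*Step 1: upper bound.* By (21), $\|e_k\|_V^2\le Ck$. Hence

$$\tau_k:=\lambda_k(\|e_k\|_\infty+\|e_{k+1}\|_\infty)\to0.$$

By (2), (11) and (13),

$$y_r\|m_k\|_1=(m_k,\tilde y_k-y_*)+(Sm_k,u_*-y_c)\le g_k+C(1+\|e_{k+1}\|).$$

By (10) and (11),

$$|e_{k+1}|_B^2+g_k=-\lambda_k(m_k,e_k)-\lambda_k\langle\mu,\delta_k\rangle\le C\tau_k(1+g_k+\|e_{k+1}\|).$$

For large $k$, it follows that $\|e_{k+1}\|^2+g_k\le C\tau_k$ and $\|m_k\|_1\le C$. Then (27) gives

$$\|e_{k+1}\|^2\le Cr_k^{3/2}\big(\|e_k\|^{1/2}+\|e_{k+1}\|^{1/2}\big).$$

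So $\|e_{k+1}\|/r_{k+1}$ is bounded by a constant whenever it exceeds $\|e_k\|/r_k$. With (27), (13) and (28), we conclude that

$$\|e_k\|\le Cr_k,\qquad\|e_k\|_\infty\le C(k\lambda_k)^{1/3},\qquad\lambda_k\|m_k\|\le Cr_k.\tag{29}$$

*Step 2: the multipliers concentrate at $t=0$.* Define $\sigma(m)=\sup_{y\in\mathcal C}(m,y-y_*)$. By (26), $\sigma(m)\ge c\int_\Omega t^2|m|$. With $q=Sm-p$, define the convex functional

$$\Phi_\lambda(m)=\sigma(m)+\tfrac12(B^{-1}q,q)+\tfrac\lambda2a(B^{-1}q,q)+\lambda a(q,\psi).$$

The function $p$ is a multiple of $\cosh(\pi-t)$, so $\psi=\kappa^{-1}(p-S^2\psi)$ is Lipschitz. Since $\mu$ is supported at $t=0$ and $\|m_k\|_1\le C$,

$$|a(q_k,\psi)|=|\psi(0)(q_k,1)+(m_k,\psi-\psi(0))|\le C\big(\|q_k\|+\sigma(m_k)^{1/2}\big).$$

By Young's inequality there is a constant $C_1$ such that

$$\Theta_k:=\Phi_{\lambda_k}(m_k)+C_1\lambda_k^2\ge\tfrac12\sigma(m_k)+\lambda_k|a(q_k,\psi)|.\tag{30}$$

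We show that $\Theta_k$ is almost decreasing. At $m_k$, the smooth part of $\Phi_{\lambda_k}$ has the gradient $SB^{-1}(q_k+\lambda_km_k)=-Se_{k+1}$. Also $\tilde y_k-y_*$ is a subgradient of $\sigma$ at $m_k$. Hence $\lambda_k\delta_k$ is a subgradient of $\Phi_{\lambda_k}$ at $m_k$.

With $b_k=(\lambda_{k-1}-\lambda_k)m_{k-1}$, (4) gives $\lambda_k(m_k-m_{k-1})=T_k(b_k-B\delta_k)$. Therefore, by (29),

$$\Phi_{\lambda_k}(m_k)-\Phi_{\lambda_k}(m_{k-1})\le(\delta_k,T_k(b_k-B\delta_k))\le\frac{\|b_k\|^2}{4\kappa}\le\frac{Cr_k^2}{k^2}.$$

Moreover,

$$\Phi_{\lambda_k}(m_{k-1})-\Phi_{\lambda_{k-1}}(m_{k-1})\le(\lambda_{k-1}-\lambda_k)|a(q_{k-1},\psi)|.$$

Together with (30), this gives

$$\Theta_k\le(1+C/k)\Theta_{k-1}+Cr_k^2/k^2.\tag{31}$$

Next we bound $\Theta_k$ on average. Since $\sigma(m_k)\le g_k$, the identities (11), (14) and (13) give

$$\Phi_{\lambda_k}(m_k)\le\lambda_ka(q_k,\delta_k)=-(T_kBe_{k+1},\delta_k)-\langle\mu,\lambda_kT_k\delta_k\rangle.$$

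We sum over $n/2\le k\le n$.

- The first term on the right is at most $\frac12(|e_k|^2_{BT_k}-|e_{k+1}|^2_{BT_k})$. As $T_{k+1}\le T_k$, its sum is at most $Cr_n^2$.
- In the second term we sum by parts. The operators $T_\lambda$ and $\frac d{d\lambda}(\lambda T_\lambda)=I-R_\lambda^2$ have norm at most $2$ on $L^\infty(\Omega)$. By (27) and (29), the sum is at most $C\lambda_n(n\lambda_n)^{1/3}=Cr_n^2$.

So $\Theta_k\le C(r_n^2/n+\lambda_n^2)$ for some $k\in[n/2,n]$. By (31), the same bound holds for $k=n$. Put $\varrho_n=\min\{r_n,\sqrt{\lambda_n}\}$. Since $r_n^2/n=\lambda_n^4/r_n^4$, (30) yields

$$\int_\Omega t^2|m_n|\le C\lambda_n^4/\varrho_n^4.\tag{32}$$

*Step 3: lower bound.* By (13) and (29), $(m_n,1)=(Sm_n,1)\to(p,1)=\pi^2\theta>0$. Splitting the integral at $t=\rho$ and using (32), we get for large $n$

$$c\le\|m_n\|_1\le\sqrt{\pi\rho}\,\|m_n\|+C\lambda_n^4\varrho_n^{-4}\rho^{-2}.$$

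Take for $\rho$ a large fixed multiple of $\lambda_n^2/\varrho_n^2$. This gives $\lambda_n\|m_n\|\ge c\varrho_n$. By (13) and (28),

$$\|Be_{n+1}\|\ge\lambda_n\|m_n\|-\|T_np\|\ge c\varrho_n-C\lambda_n^{3/4},$$

and $\lambda_n^{3/4}=o(\varrho_n)$. The number $\varrho_n$ is comparable to $r_n$ if $\gamma\ge1$, and to $\sqrt{\lambda_n}$ if $\gamma\le1$. With (29), this proves (a) and (b). □

**Remark 5.2.** We can now settle the order in [6, Theorem 3.2] for $\epsilon_k=0$. That theorem assumes control bounds of modulus at most $M$ and a Slater control $\bar\eta$ with margin $\bar\epsilon$.

Repeat the argument given there with the weight $\tau=2M\lambda_k/\bar\epsilon$. For large $k$, the control $(1-\tau)u_*+\tau\bar\eta$ is feasible in step $k$, and $(1-\tau)u_{k+1}+\tau\bar\eta$ is feasible for the original problem. As $K$ is strongly convex and Lipschitz on bounded sets, it follows that

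$$|\omega_k-\omega_*|=O(\lambda_k),\qquad\|u_{k+1}-u_*\|=O(\sqrt{\lambda_k}).$$

*Neither $O$ can be replaced by $o$.* To see this, take $\gamma=1$ in Theorem 5.1 and add control bounds $\pm M$ that exceed $u_*$ and all iterates in modulus. This changes neither the solution nor the iterates. With $\bar\eta=0$, the hypotheses of [6, Theorem 3.2] hold from some index on. The control error has exact order $\sqrt{\lambda_k}$, and (12) gives

$$\frac{\omega_k-\omega_*}{\lambda_k}\ge c+\langle\mu,e_{k+1}-e_k\rangle$$

for large $k$. The last term has bounded partial sums. Hence $\limsup_k(\omega_k-\omega_*)/\lambda_k>0$.

**Example 2.** The property $D>0$ does not depend on the symmetry of Example 1. Add to $y_d$ a bounded function $h=\sum h_{ij}\cos(ix_1)\cos(jt)$ with small norm in $V$. Put $\beta_{ij}=3/(3+(1+i^2+j^2)^2)$. In the density of $\mu$, replace $\theta$ by $\theta+\sum_i\theta_i\cos(ix_1)$, where

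$$\theta_i=\frac{\sum_j\beta_{ij}h_{ij}}{\beta_{i0}+2\sum_{j\ge1}\beta_{ij}}.$$

The denominator is at least $c(1+i)^{-3}$, and $(\sum_j\beta_{ij}^2)^{1/2}\le C(1+i)^{-7/2}$. By the Cauchy–Schwarz inequality, $\sum_i|\theta_i|\le C\|h\|_V$. So the density stays positive.

The state changes by a function whose $C^2$-norm is at most

$$C\sum_{i,j}\frac{|h_{ij}|+|\theta_i|}{1+i^2+j^2}\le C\|h\|_V.$$

By the choice of $\theta_i$, this function vanishes at $t=0$, and so does its $t$-derivative. By (26), the new state is feasible and hence optimal. On the edge $t=0$ it satisfies $-\Delta y_*\ge b/2$. Thus $D>0$ for all bounded targets in an $H^1$-neighbourhood of $y_d$.

## 6 Conclusion

For the operator $-\Delta+1$ with constant state bounds and $\kappa>0$, the prox iteration with a fixed parameter attains feasibility in the limit. The price is the squared error $D\lambda/\kappa+o(\lambda)$, which the non-prox method does not pay. Under the hypotheses of Theorem 4.5, the same law governs the algorithm with $\lambda_k\to0$. In Example 1 with $\epsilon_k=0$, no choice $\lambda_k=\lambda_1k^{-\gamma}$ reaches the order $2/3$ of the non-prox method. These results do not contradict the computations in [6], which use $\kappa=0$ and geometrically decreasing parameters.

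The law (24) holds for suitable sequences comparable to $k^{-\gamma}$ for every $\gamma<1$. By Theorem 5.1, it fails for $k^{-\gamma}$ with $\gamma>1$. We have not decided whether it holds for the unrounded sequences $k^{-\gamma}$ with $2/3\le\gamma<1$.

## REFERENCES

[1] H. Brézis and D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*. Indiana Univ. Math. J., **23** (1974), 831–844.

[2] H. Brézis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*. Bull. Soc. Math. France, **96** (1968), 153–180.

[3] E. Casas, *Control of an elliptic problem with pointwise state constraints*. SIAM J. Control Optim., **24** (1986), 1309–1318.

[4] E. Casas, M. Mateos and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*. ESAIM Control Optim. Calc. Var., **20** (2014), 803–822.

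[5] S. Cherednichenko and A. Rösch, *Error estimates for the regularization of optimal control problems with pointwise control and state constraints*. Z. Anal. Anwend., **27** (2008), 195–212.

[6] M. Gugat, *Lavrentiev-prox-regularization for optimal control of PDEs with state constraints*. Comput. Appl. Math., **28** (2009), 231–257.

[7] M. Hinze and C. Meyer, *Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems*. Comput. Optim. Appl., **46** (2010), 487–510.

[8] T. Kato, *Schrödinger operators with singular potentials*. Israel J. Math., **13** (1972), 135–148.

[9] C. Meyer, A. Rösch and F. Tröltzsch, *Optimal control of PDEs with regularized pointwise state constraints*. Comput. Optim. Appl., **33** (2006), 209–228.

[10] R. Nittka, *Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains*. J. Differential Equations, **251** (2011), 860–880.

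[11] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*. SIAM J. Control Optim., **14** (1976), 877–898.
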